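# Lower bounds on the frequency Nadir of power systems with first-order turbines: the role of the network and of proportionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When machine parameters are proportional to rating, the Nadir of a power system's center-of-inertia frequency equals that of a single aggregate machine, for which Paganini and Mallada gave a closed formula. We ask how far below the aggregate value one can go by giving up proportionality and designing the network.

For linear machines with first-order turbines and arbitrary parameters, we prove that some bus always deviates by at least $1/\sqrt2$ times the aggregate Nadir. This holds for every step disturbance and every lossless network, including nonlinear and actively controlled ones. The constant is sharp: two machines joined by a passive dynamic tie approach it. The best constant for plain AC lines is left open.

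We then consider the center-of-inertia Nadir under the worst fault location, in passive linear networks. Suppose the turbines share a time constant, damping is a fixed nonnegative combination of inertia and droop gain, and the aggregate damping ratio is at most $1/2$. Then no improvement is possible: the formula is a lower bound, attained only by proportional systems. A two-bus example shows that the condition on how damping is distributed cannot be dropped.

## I. Introduction

The largest frequency deviation after a power imbalance, or Nadir, decides whether load will be shed. It is commonly assessed by lumping all generators into one machine [2], which leaves out the network and the location of inertia and reserves.

Paganini and Mallada [1] found a heterogeneous setting in which this reduction is exact. If inertia, damping and droop gain are proportional to rating, and the turbines share a time constant, the center of inertia (COI) follows the aggregate machine on every network. They computed the resulting Nadir, which we call $N_*$.

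Without proportionality one can hope to do better. A turbine responds to its local frequency, so a network that lets it see the imbalance early will deploy reserves sooner than the aggregate model predicts. This paper determines how much such a mechanism can gain.

Later work has approached non-proportional systems in other ways. The aggregate response is known to emerge as connectivity grows [3]–[5], but these results do not give the sign of the error at finite connectivity. Inertia placement has been optimized for quadratic metrics [6], [7]. The worst bus Nadir can be computed efficiently for a given proportional network [8], and the overshoot can be removed by injecting additional inverter power [9]. We know of no earlier sharp comparison between $N_*$ and the best Nadir that a network can deliver with the same total resources.

We obtain two such comparisons. The first holds for arbitrary machines with first-order turbines, any lossless network, and any step of unit total size:
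$$
\max_i\|w_i\|_\infty\ \ge\ N_*/\sqrt2 .
$$
The constant cannot be improved, even among passive linear networks.

The second concerns the metric of [1], the COI Nadir, at the worst fault location. For passive networks, under Assumption 1 below and for aggregate damping ratios up to $1/2$, its minimum is exactly $N_*$, and only proportional systems attain it. In this range proportionality, introduced in [1] for tractability, is the optimal design.

Section II sets up the model. Section III treats general lossless networks and Section IV the worst fault location. Section V concludes, and the longer proofs are in the Appendices.

## II. Dynamic model without proportionality

### A. Machines and networks

Each bus $i\in\{1,\dots,n\}$ follows the turbine model of [1], starting from rest:
$$
m_i\dot w_i=-d_iw_i+q_i+u_i-p_i^e,\qquad \tau_i\dot q_i=-r_i^{-1}w_i-q_i. \tag{1}
$$
Here $w_i$ is the frequency deviation, $q_i$ the turbine power and $p_i^e$ the power delivered to the network. The parameters satisfy $m_i,\tau_i>0$ and $d_i,r_i^{-1}\ge0$; we call $r_i^{-1}$ the droop gain.

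We write $m$, $d$ and $r^{-1}$ for the *totals* over all buses, and assume $d+r^{-1}>0$. The disturbance is a step $u(t)=u_0$ for $t\ge0$, normalized by $\mathbf 1^Tu_0=1$. Bus $i$ has transfer function $1/z_i(s)$ from net power to frequency, where
$$
z_i(s)=m_is+d_i+\frac{r_i^{-1}}{1+\tau_is}.
$$

We use three nested classes of networks.

- A *lossless* network produces any locally integrable flows with $\sum_ip_i^e(t)=0$. They may be nonlinear, or chosen by a controller that knows the disturbance.
- A *passive* network has $p^e=\Lambda(s)w$, where $\Lambda$ is rational and positive real, $\Lambda\mathbf 1=0$ and $\mathbf 1^T\Lambda=0$. An example is an ideal HVDC tie whose transfer is a positive real function of the frequency difference.
- An *AC* network has $\Lambda(s)=L/s$ for a weighted Laplacian $L$, as in [1].

### B. The aggregate machine

Let $y(s)=1/\sum_iz_i(s)$, with impulse response $y(t)$ and step response $w_*(t)$. The *aggregate Nadir* is $N_*=\|w_*\|_\infty$.

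When $\tau_i=\tau$ for all $i$, this machine has damping ratio
$$
\zeta=\frac{m+d\tau}{2\sqrt{m\tau(d+r^{-1})}}.
$$
For $\zeta<1$, it is shown in [1] that
$$
N_*=w_*(T)=\frac1{d+r^{-1}}\Big(1+\sqrt{\tfrac{\tau r^{-1}}{m}}\;e^{-\eta T}\Big),\qquad T=\frac{\phi+\pi/2}{\omega_d}, \tag{2}
$$
where
$$
\eta=\tfrac12\Big(\frac1\tau+\frac dm\Big),\qquad \omega_d^2=\frac{d+r^{-1}}{m\tau}-\eta^2,\qquad \phi=\arcsin\frac{m-d\tau}{2\sqrt{m\tau r^{-1}}}.
$$

### C. Nadir metrics

Let $\mu_i=m_i/m$, so that the COI frequency is $\bar w=\mu^Tw$. Let $\bar w^{(k)}$ be its response to a unit step at bus $k$. We compare $N_*$ with
$$
N_{\rm bus}=\max_i\|w_i\|_\infty,\qquad N_{\rm sys}=\max_k\|\bar w^{(k)}\|_\infty .
$$
The first is the worst bus Nadir for one given disturbance. The second is the COI Nadir for the worst fault location.

## III. Arbitrary machines and lossless networks

### A. The limit imposed by power balance

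Define
$$
A_i(t)=d_i+r_i^{-1}(1-e^{-t/\tau_i}),\qquad A=\sum_iA_i,\qquad B(t)=\int_0^tA(\sigma)\,d\sigma,
$$
and
$$
W=\sup_{t>0}\frac{t}{m+B(t)}. \tag{3}
$$
The function $tA(t)-B(t)$ starts at zero, and is strictly increasing unless $A$ is constant. If it reaches $m$ at a time $t_*$, the supremum is attained only there and $1/W=A(t_*)$. Otherwise we set $t_*=\infty$; the quotient in (3) then increases strictly to $W=1/A(\infty)$.

**Proposition 1 (Best achievable Nadir).**

(a) Every lossless network has $N_{\rm bus}\ge W$, and every passive network has $N_{\rm sys}\ge W$.

(b) Fix a common $\tau$ and totals $m,d,r^{-1}$ with $r^{-1}>0$. The infimum of $N_{\rm bus}$ over all divisions of these totals among machines, and all lossless networks, is
$$
W=\frac1{d+xr^{-1}}.
$$
Here $x=1$ if $mr\ge\tau$, and otherwise $x\in(0,1)$ solves $x+(1-x)\ln(1-x)=mr/\tau$.

*Proof.* (a) Integrating (1) and summing over buses gives
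$$
\sum_im_iw_i(t)+\sum_i(A_i*w_i)(t)=t. \tag{4}
$$
Since $A_i\ge0$, this implies $t\le(m+B(t))N_{\rm bus}$.

For a passive network let $Z=\mathrm{diag}(z_i)+\Lambda$. Then $\bar w^{(k)}(s)$ is the $k$-th entry of $(Z^T)^{-1}\mu/s$. This is the frequency of bus $k$ under the disturbance $u_0=\mu$, on the lossless network $\Lambda^T$. The first bound therefore applies.

(b) The formula follows from $t_*A(t_*)-B(t_*)=m$ with $x=1-e^{-t_*/\tau}$.

To approach it, let $v(t)=W$ for $t\le t_*$. Afterwards let $v$ solve $d\tau\dot v=1-(d+r^{-1})v$, which means $v=r$ if $d=0$. Then $0\le v\le W$. The damping and turbine power produced by $v$ is $WA(t)\le1$ until $t_*$, and equals $1$ thereafter. Hence $P(t)=t-(A*v)(t)$ stays in $[0,mW]$.

Give bus 1 inertia $\epsilon$ and all the damping and droop, and give bus 2 inertia $m-\epsilon$. Choose the transfer between them so that $w_1(s)=v(s)/(1+\epsilon s)$. Then $|w_1|\le W$ and $\|w_1-v\|_1\le2\epsilon W$. By (4), $(m-\epsilon)w_2=P+O(\epsilon)$ uniformly in time, so $N_{\rm bus}\le W+O(\epsilon)$. ∎

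**Remark 1.** Expressions like (3) are familiar as Nadir approximations in which the reserve follows a prescribed ramp or lag [10], [11]. The idea of moving the frequency to its limit at once and holding it there appears in single-bus studies of wind turbine support [12]. Our contribution is the comparison with $N_*$ that follows.

### B. Comparison with the aggregate Nadir

**Theorem 2 (Factor $\sqrt2$).** For any machines (1), with equal or unequal time constants,
$$
W\le N_*\le\sqrt2\,W.
$$
Consequently $N_{\rm bus}\ge N_*/\sqrt2$ on every lossless network, and $N_{\rm sys}\ge N_*/\sqrt2$ on every passive network.

The proof is in Appendix A. With unequal time constants the aggregate machine can have any order, so formula (2) is not available. We show instead that a machine maximizing $N_*/W$ must belong to one of two second-order families.

### C. Sharpness within passive networks

The transfer in Proposition 1(b) is an open-loop signal designed for a known step. The constant $\sqrt2$ can also be approached by passive linear feedback.

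**Theorem 3 (Sharpness).** For every $\epsilon>0$ there are two machines (1) and a passive network for which a step at bus 1 gives
$$
N_{\rm bus}\le\big(1/\sqrt2+\epsilon\big)N_*.
$$

The construction is in Appendix B. We add three comments.

- In the example, bus 1 is light and carries a slow turbine, bus 2 carries almost all the inertia, and $d=0$. The tie is dynamic, and is not a plain AC line.
- The lower bound is independent of the number of buses, the topology, the line strengths and the spread of ratings.
- Ordinary totals come close to the extreme ratio. For $m=10$, $d=1$, $r^{-1}=20$ and $\tau=5$, we get $N_*\approx0.149$ and $W\approx0.108$, a ratio of $1.38$.

## IV. Worst fault location in passive networks

### A. Optimality of proportional systems

The network in Theorem 3 favors one fault location. We now show that, for the following class of machines, a gain at one location forces a loss at another.

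**Assumption 1.** All turbines have the same time constant $\tau$, and there are constants $\gamma,\chi\ge0$ such that $d_i=\gamma m_i+\chi r_i^{-1}$ for all $i$.

The inertias and droop gains remain arbitrary and unrelated. The case $\chi=0$ is uniform damping. The case $\gamma=0$ has damping and droop proportional to rating, with inertia placed freely.

**Theorem 4 (Optimality of proportionality).** Suppose Assumption 1 holds and $\zeta\le\frac12$. On every passive network, and in particular on every AC network,
$$
N_{\rm sys}\ \ge\ \sum_k\mu_k\bar w^{(k)}(T)\ \ge\ N_*,
$$
with $N_*$ and $T$ given by (2). Moreover, $N_{\rm sys}=N_*$ if and only if $r_i^{-1}/r^{-1}=m_i/m$ for all $i$.

The proof uses the scalar transfer function
$$
\psi(s)=r^{-1}\Big(\chi+\frac1{1+\tau s}\Big)y(s),
$$
and the following property of its impulse response, proved in Appendix C.

**Lemma 5.** Under the hypotheses of Theorem 4, $h=\psi*\psi$ satisfies $\dot h>0$ on $(0,T]$.

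*Proof of Theorem 4.* Let $b_i=r_i^{-1}/r^{-1}-\mu_i$ and $\xi_i(s)=z_i(s)y(s)$. Then $\mathbf 1^Tb=0$ and $\mathbf 1^T\xi=1$. By Assumption 1,
$$
z_i=m_i(s+\gamma)+r_i^{-1}\Big(\chi+\frac1{1+\tau s}\Big),
$$
so $\xi=\mu+\psi b$.

Since $\Lambda$ annihilates $\mathbf 1$ on both sides, $Z^{-1}\xi=y\mathbf 1$ and $\xi^TZ^{-1}=y\mathbf 1^T$. When we substitute $\mu=\xi-\psi b$, the cross terms therefore vanish:
$$
\mu^TZ^{-1}\mu=y+\psi^2G,\qquad G:=b^TZ^{-1}b. \tag{5}
$$

For $\operatorname{Re}s>0$ we have $Z+Z^*\succeq2\operatorname{Re}(s)\,\mathrm{diag}(m_i)$. Thus $G$ is positive real and strictly proper, and it is nonzero if $b\neq0$. The even extension of its impulse response is then a positive definite function. By Bochner's theorem,
$$
G(t)=\int_{[0,\infty)}\cos(\nu t)\,\rho(d\nu)
$$
for a finite positive measure $\rho$, which is nonzero if $b\ne0$.

Taking step responses in (5) at time $T$ gives
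$$
\sum_k\mu_k\bar w^{(k)}(T)=N_*+\int J\,d\rho,\qquad J(\nu)=\int_0^Th(t)\,\frac{\sin\nu(T-t)}{\nu}\,dt. \tag{6}
$$
Since $h(0)=0$, integration by parts and Lemma 5 yield
$$
J(\nu)=\int_0^T\dot h(t)\,\frac{1-\cos\nu(T-t)}{\nu^2}\,dt>0
$$
for every $\nu\ge0$, with the limiting kernel at $\nu=0$. This proves the inequality, strictly if $b\neq0$.

If $b=0$, then $\mu^TZ^{-1}=y\mathbf 1^T$, so $\bar w^{(k)}=w_*$ for every $k$. ∎

The theorem has the following consequences.

- **Inertia placement.** Suppose damping and droop gain are proportional to positive ratings, $\tau$ is common, and the inertia budget $m$ gives $\zeta\le\frac12$. The unique minimizer of $N_{\rm sys}$ places inertia in proportion to rating, on every passive network.
- **Security assessment.** Under the hypotheses of the theorem, the aggregate model strictly underestimates the worst-fault COI Nadir of every non-proportional system.
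- **The example of Theorem 3.** Its machines satisfy these hypotheses, so a fault at bus 2 must produce a COI Nadir above $N_*$.

**Remark 2.** For $d=1$, $r^{-1}=20$ and $\tau=5$, the condition $\zeta\le\frac12$ covers $0.27\le m\le94$. It can fail for systems with a large fast droop component, and we do not claim that $\frac12$ is the largest valid threshold. By (6), the bound $N_{\rm sys}\ge N_*$ persists for any $\zeta<1$ at which $J\ge0$. This scalar test does not involve the network.

### B. A network that improves on every fault

Assumption 1 cannot simply be removed. If the machine with more droop gain has less damping, a suitably tuned line can lower the COI Nadir for both fault locations.

**Proposition 6.** There are two machines with positive parameters, equal inertias, a common $\tau$ and $\zeta<\frac12$, joined by one AC line, for which $N_{\rm sys}<N_*$.

The proof, in Appendix D, is perturbative and gives only a small gain.

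## V. Conclusions

We have quantified how far the aggregate Nadir of [1] can be improved for machines with first-order turbines. For a given fault, no lossless network reduces the worst bus Nadir by more than a factor $\sqrt2$ relative to it, and passive networks approach that factor. For the COI Nadir at the worst fault location, passive networks gain nothing under Assumption 1 and $\zeta\le\frac12$, and proportional systems are the only optimal ones.

Two constants remain undetermined. The first is the infimum of $N_{\rm bus}/N_*$ over AC networks alone, for which we have the lower bound $1/\sqrt2$ but no matching example. The second is the infimum of $N_{\rm sys}/N_*$ over passive networks and arbitrary machines, which lies in $[1/\sqrt2,1)$ by Theorem 2 and Proposition 6.

## Appendix A. Proof of Theorem 2

The aggregate response satisfies $mw_*+A*w_*=t$, which gives $W\le N_*$.

For the other inequality we enlarge the class of machines. Put
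$$
e_a(t)=\frac{1-e^{-at}}{1-e^{-a}}\quad(0<a<\infty),\qquad e_0(t)=t,\qquad e_\infty(t)=1 .
$$
For each $t>0$, $e_a(t)$ is continuous in $a\in[0,\infty]$ and at most $\max(1,t)$. Consider all pairs $(m,A)$ with $m>0$ and
$$
A=\sum_{k=1}^{n+1}c_ke_{a_k}\not\equiv0,\qquad c_k\ge0,\quad a_k\in[0,\infty].
$$
These include the aggregate of any $n$ machines (1).

For such a pair, let $y$ solve $my+A*y=1$. Let $w(t)=\int_0^ty$ and $N=\|w\|_\infty$, and define $W$ and $t_*$ as in Section III. The ratio $N/W$ is invariant under the scalings $(m,A)\mapsto(cm,cA)$ and $(m,A(t))\mapsto(m/c,A(ct))$.

**Lemma 7.** If $y$ has no zero, then $N\le W$. Otherwise, let $T$ be its first zero. Then $y$ is nonincreasing and log-concave on $[0,T)$, and $N=w(T)$.

*Proof.* If $y\ge0$ on $[0,t]$, the equation for $y$ gives
$$
1\ge A(\sigma)\,w(t-\sigma),\qquad0<\sigma<t. \tag{7}
$$
When $y$ has no zero, it follows that $N\le1/A(\infty)\le W$.

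Suppose $T$ exists, so that $A$ is not constant. From $m\dot y=-A(0^+)y-\dot A*y$ we see that $y$ is nonincreasing on $[0,T]$ and $\dot y(T)<0$. Write
$$
\frac1{y(s)}=z(s)=ms+d+\sum_{k=1}^p\frac{K_k}{s+a_k},
$$
with $K_k>0$ and distinct finite $a_k\ge0$. We may assume that the $p+1$ zeros of $z$ are simple. This holds for all but finitely many $d$, and the conclusions pass to the limit in $d$ because $\dot y(T)<0$.

All zeros lie in $\operatorname{Re}s\le0$, and the real ones are negative. Between consecutive poles, $z$ runs from $+\infty$ to $-\infty$. On each of the two outer rays, it has the same sign at both ends. So real zeros with $z'<0$ outnumber those with $z'>0$ by $p-1$.

Apart from the real zeros with $z'<0$, there is therefore either one real zero with $z'>0$ or one complex pair. By partial fractions,
$$
y(t)=y_0(t)-\sum_k\beta_ke^{-\alpha_kt},\qquad\alpha_k,\beta_k>0,
$$
where, since $y_0(0)>0$, one of the following holds with $C>0$:

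- $y_0=Ce^{-\eta t}$ with $\eta>0$, in which case we put $t_1=\infty$;
- $y_0=Ce^{-\eta t}\sin\omega(t_1-t)$ with $\eta\ge0$ and $0<\omega t_1<\pi$.

In both cases $e^{\eta t}y(t)$ is concave up to $t_1$, and $T\le t_1$. Hence $y$ is log-concave before $T$, and nonpositive between $T$ and $t_1$.

In the first case, $w$ decreases after $T$ to $1/A(\infty)\ge0$, so $N=w(T)$. In the second case,
$$
w(t)=\frac1{A(\infty)}+w_0(t)+\sum_k\frac{\beta_k}{\alpha_k}e^{-\alpha_kt},
$$
where $w_0$ is a sinusoid with decay rate $\eta\ge0$ and a crest at $t_1$. Thus $|w(t)|\le w(t_1)\le w(T)$ for $t\ge t_1$. In particular $w(t_1)\ge0$, so $0\le w\le w(T)$ on $[0,t_1]$. ∎

Suppose now, for a contradiction, that the supremum of $N/W$ over the class exceeds $\sqrt2$.

**Step 1: a maximizer exists.** Take a maximizing sequence with $N/W>\sqrt2$, scaled so that $m=W=1$. Then $B(t)\ge t-1$, and so $A(t)\ge1-1/t$.

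We also have $\sum_kc_k=A(1)\le1$. Otherwise $(1+B(t))/t$ would be at least $\min\{1+B(1),A(1)\}>1$ for $t\ge1$. Its minimum on $(0,1]$ also exceeds $1$, which would contradict $W=1$.

By concavity, $w(T-\sigma)\ge(1-\sigma/T)N$. If $T>1$, then (7) with $t=T$ and $\sigma=\sqrt T$ gives $N\le(1-T^{-1/2})^{-2}$. Hence $T<40$.

Pass to a subsequence on which the $c_k$, the $a_k$ and $T$ converge. The kernels $A$ converge boundedly on finite intervals, so $y$ converges locally uniformly by Gronwall's inequality. The limit pair has $W\le1$, and its response reaches the supremum at the limiting time. It is therefore a maximizer.

For this maximizer let $T$ be the first zero of $y$, and set
$$
\kappa(\sigma)=(y*y)(T-\sigma)\quad(0\le\sigma\le T),\qquad\kappa(\sigma)=0\quad(\sigma>T).
$$
This function is continuous, with $\kappa(0)>0$. Convolution preserves log-concavity [14]. Applying this to $y$ restricted to $[0,T]$ shows that $\kappa$ is log-concave on $[0,T)$.

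Differentiating the Laplace transform $w(s)=1/[s^2(m+A(s))]$ gives the first variation at the fixed time $T$:
$$
\delta w(T)=-\kappa(0)\,\delta m-\int_0^\infty\kappa\,\delta A. \tag{8}
$$

**Step 2: stationarity.** We first exclude $t_*=\infty$. In that case, with $m=W=1$, we have $1+B(t)>t$ for all $t\ge0$. Replace $m$ by $1-\epsilon$. For any fixed $t_0$ and small $\epsilon$, the quotient $(1-\epsilon+B(t))/t$ is at least $1$ for $t\le t_0$, and at least $1-\epsilon/t_0$ afterwards. So $W$ grows by $o(\epsilon)$, whereas $w(T)$ grows by $\kappa(0)\epsilon+o(\epsilon)$. This contradicts maximality.

Thus $t_*<\infty$ and $A$ is not constant. By the implicit function theorem, $W$ is smooth in the parameters, and
$$
\delta\ln W=-\frac{\delta m+\int_0^{t_*}\delta A}{m+B(t_*)}.
$$
The quotient $w(T)/W$ never exceeds $N/W$ and equals it at the maximizer, so it is stationary there. Varying $m$ in (8) gives $\kappa(0)/N=1/(m+B(t_*))$. Varying $A$ then gives
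$$
\int_0^\infty g\,v=0\quad\text{for all }v\in V,\qquad g:=\kappa-\kappa(0)1_{[0,t_*]}. \tag{9}
$$
Here $V$ is spanned by the $e_{a_k}$ with $c_k>0$, together with $te^{-a_kt}$ for those of their rates that lie in $(0,\infty)$.

**Step 3: counting sign changes.** We use the standard argument for Chebyshev systems [13].

The function $g$ jumps at $t_*$, so it is not zero almost everywhere. By log-concavity, $\{\kappa\ge\kappa(0)\}$ is an interval $[0,\sigma_0]$. Hence $g$ is negative exactly on $(\sigma_0,t_*]$, which may be empty. It thus has $q\le2$ sign changes in $(0,\infty)$, and $q=2$ requires $T>t_*$.

We claim that $\dim V\le q$. Otherwise $V$ contains a subspace of dimension $q+1$ spanned by one of
$$
\{e_b\},\qquad\{1,t\},\qquad\{e_a,te^{-at}\},\qquad\{e_a,te^{-at},e_b\},
$$
where $0<a<\infty$ and $b\ne a$.

A nonzero member $v$ of this subspace has at most $q$ zeros in $(0,\infty)$, counted with multiplicity. For the first two sets this is clear, and for the others it follows from Rolle's theorem:

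- For the third set, $v(0)=0$ and $\dot v$ has at most one zero.
- For the fourth set with $b<\infty$, $v(0)=0$ and $\dot v=(C_1+C_2t)e^{-at}+C_3e^{-bt}$ has at most two zeros.
- For the fourth set with $b=\infty$, either $v$ is constant or $\dot v$ has at most one zero.

Choose $v\ne0$ in the subspace that vanishes at the $q$ sign changes of $g$. These zeros are simple and there are no others. So $gv$ has constant sign, which contradicts (9) and proves the claim.

After scaling so that $m=\dot A(0^+)=1$, only two families remain.

**Step 4: the family $A(t)=2\zeta+t$, $\zeta\ge0$.** Here $t_*=\sqrt2$ and $1/W=\sqrt2+2\zeta$. If $\zeta>0$, then $\dim V=2$, so $T>\sqrt2$ by Step 3. If $\zeta=0$, then $T=\pi/2>\sqrt2$.

We have $w(s)=1/(s^2+2\zeta s+1)$, so $v=e^{\zeta t}w$ satisfies $\dot v^2+(1-\zeta^2)v^2=1$. At time $T$ we have $\dot v=\zeta v$, and hence $v(T)=1$. Therefore
$$
N/W=e^{-\zeta T}(\sqrt2+2\zeta)\le\sqrt2\,e^{-\sqrt2\zeta}(1+\sqrt2\zeta)\le\sqrt2 .
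$$

**Step 5: the family $A(t)=(1-e^{-at})/a$.** Since $tA-B\to a^{-2}$ and $t_*<\infty$, we have $0<a<1$.

The function $6-4x+x^2-(6+2x)e^{-x}$ is convex on $[0,\infty)$, and it vanishes at $0$ together with its derivative. It is therefore nonnegative, which says that $B(t)\le3t^2/(6+2at)$. Taking $1/t=1/\sqrt2-a/3$ in (3) gives
$$
1/W\le\sqrt2-a/3\le\sqrt2\,(1-0.235\,a). \tag{10}
$$

By (2), with $\zeta=a/2$,
$$
N(a)=a+e^{-\zeta T},\qquad T=\frac{\pi/2+\arcsin\zeta}{\sqrt{1-\zeta^2}}\ \ge\ \frac\pi2+\zeta .
$$
Using $dT/d\zeta=(1+\zeta T)/(1-\zeta^2)$, we find
$$
\frac{d^2}{d\zeta^2}e^{-\zeta T}=e^{-\zeta T}\,\frac{T(T-\zeta)-2}{(1-\zeta^2)^2}>0 .
$$
So $N(a)$ is convex. Direct evaluation gives
$$
N(0)=1,\quad N(0.3)<1.0702,\quad N(0.6)<1.1545,\quad N(1)<1.2985 .
$$
By convexity, $N(a)\le C_0+C_1a$ on each interval below.

| Interval | $C_0$ | $C_1$ |
|---|---|---|
| $[0,\,0.3]$ | $1$ | $0.234$ |
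| $[0.3,\,0.6]$ | $0.987$ | $0.28$ |
| $[0.6,\,1]$ | $0.939$ | $0.36$ |

In the first row, $(C_0+C_1a)(1-0.235a)\le1$ because $C_1<0.235$. In the other two rows this product is at most
$$
\frac{(C_1+0.235\,C_0)^2}{0.94\,C_1}<0.997 .
$$
By (10), $N/W\le\sqrt2$.

Neither family contains a maximizer with $N/W>\sqrt2$. This contradiction proves $N_*\le\sqrt2\,W$. The remaining statements follow from Proposition 1(a). ∎

## Appendix B. Proof of Theorem 3

We first design the frequency response and then realize it by a passive tie.

**Step 1: the response.** For a function $H$ that vanishes on $t<0$, let
$$
R(t)=\int H(\sigma)H(\sigma+t)\,d\sigma .
$$
With $\ell=\sqrt2$, start from the continuous function $H$ whose derivative is
$$
H'=(6\ell)^{-1/2}\big(1_{[0,\ell]}-2\cdot1_{[2\ell,3\ell]}+1_{[4\ell,5\ell]}\big).
$$
Then $\|H'\|_2^2=1$ and $\|H\|_2^2=\ell^2/2=1$.

The function $-R''$ is the autocorrelation of $H'$. It is even and piecewise linear, takes the values $1,0,-\frac23,0,\frac16,0$ at $0,\ell,\dots,5\ell$, and vanishes afterwards. Consequently
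$$
\|R'''\|_\infty=\frac1\ell=\frac1{\sqrt2},\qquad\|R'\|_\infty=\frac\ell2=\frac1{\sqrt2}.
$$

Convolve $H$ with a smooth probability density supported in a short interval of positive times. These two norms do not increase. As the interval shrinks, $\|H\|_2$ and $\|H'\|_2$ tend to $1$, and $\|H''\|_2\to\infty$.

Next approximate the smoothed function, with its first two derivatives, in $L_2$ by a function of the form $t^2e^{-t}\times$ polynomial on $t\ge0$. To do so, expand $H''+2H'+H$ in Laguerre functions and convolve a partial sum with $te^{-t}$. By Cauchy–Schwarz, $R'$ and $R'''$ converge uniformly.

After normalizing, we obtain for any small $\delta>0$ a function $H$ of this form such that
$$
\|H'\|_2=1,\qquad m:=\|H\|_2^2\in[1-\delta,1+\delta],\qquad m_1:=\|H''\|_2^{-2}\le\delta,
$$
$$
\|R'\|_\infty,\ \|R'''\|_\infty\le1/\sqrt2+\delta .
$$
Now $R$ is even and $C^4$, and it is a decaying exponential polynomial on $t\ge0$. It satisfies $R(0)=m$, $R''(0)=-1$ and $R''''(0)=1/m_1$.

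**Step 2: the tie.** Let $Y(s)$ be the Laplace transform of $R''''$, which is the autocorrelation of $H''$. Then $Y$ is stable and rational. Its real part on the imaginary axis is half the squared modulus of the Fourier transform of $H''$, so $Y$ is positive real. The values of $R$ and its derivatives at $0$ give
$$
\frac1{Y(s)}=\frac1s+ms+O(s^2)\quad(s\to0),\qquad\frac1{Y(s)}\sim m_1s\quad(s\to\infty).
$$

We use two classical facts [15]. The reciprocal of a nonzero positive real function is positive real. Subtracting the principal part at a pole at $0$ or $\infty$ also preserves positive realness. With $m_2=m-m_1>0$, it follows that
$$
Z_2=\frac1Y-\frac1s-m_1s,\qquad U=\frac1{Z_2}-\frac1{m_2s}
$$
are positive real. Moreover $U\not\equiv0$, since otherwise $Y$ would be odd and its real part would vanish on the imaginary axis. Define the passive network
$$
\Lambda(s)=\frac1{U(s)}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
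$$

Connect to it the limiting machines $z_1=m_1s+1/s$ and $z_2=m_2s$, and apply a unit step at bus 1. The tie draws the power $Z_2w_1$, so $w_1(s)=Y(s)/s$. Together with the total power balance, this gives
$$
w_1=R''',\qquad m_1w_1+m_2w_2=-R'.
$$
Both frequencies are integrable and bounded by $1/\sqrt2+O(\delta)$.

**Step 3: a finite turbine.** Keep the tie and the inertias. Take $d_1=d_2=r_2^{-1}=0$ and $r_1^{-1}=\tau=1/a$, so that $1/s$ in $z_1$ becomes $1/(s+a)$. Both $w_i(s)$ are multiplied by
$$
\Big(1-\frac{aY(s)}{s(s+a)}\Big)^{-1}=\frac{1+a/s}{1+aF(s)},
$$
where $F=(1-Y/s)/s$ is the Laplace transform of $-R''$. For small $a$, the new frequencies are therefore bounded by
$$
\frac{\|w_i\|_\infty+a\|w_i\|_1}{1-a\|R''\|_1}.
$$

As $a\to0$, the aggregate response converges locally uniformly to $m^{-1/2}\sin(t/\sqrt m)$. Hence $\liminf N_*\ge m^{-1/2}$. Choosing first $\delta$ and then $a$ small proves the theorem. ∎

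## Appendix C. Proof of Lemma 5

The condition $\zeta\le\frac12$ implies $r^{-1}>0$. Scale time so that $m\tau=d+r^{-1}$. Put $a=1/\tau$ and $\delta=d/m$, so that $a+\delta=2\zeta$. Up to positive factors,
$$
y(s)=\frac{s+a}{s^2+2\zeta s+1},\qquad\psi(s)=\frac{1+\beta s}{s^2+2\zeta s+1},\qquad\beta=\frac{\chi\tau}{1+\chi}.
$$
Since $\chi r^{-1}\le d$, we have $0\le\beta\le\delta$.

Write $\zeta=\sin\theta$ with $0<\theta\le\pi/6$. Let $p=-\sin\theta+j\cos\theta$ be the upper pole, and let $x=t\cos\theta$. Again up to positive factors,
$$
y(t)=e^{-\zeta t}\sin(x+\alpha_0),\qquad\psi(t)=e^{-\zeta t}\sin(x+\alpha),
$$
where $\alpha_0=\arg(p+a)\le\frac\pi2+\theta$ and $\alpha=\arg(1+\beta p)$.

From $\beta\le\delta$ and the identity $1+\delta p=-p(p+a)$, we get
$$
0\le\alpha\le\alpha_0+\theta-\frac\pi2\le2\theta .
$$
Consequently
$$
T\cos\theta=\pi-\alpha_0\ \le\ x_0:=\frac\pi2+\theta-\alpha .
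$$

For $0<x\le x_0$, the function $\psi$ is positive and log-concave, and hence so is $h$ [14]. It therefore suffices to prove $\dot h>0$ at $x=x_0$.

Direct integration shows that $h$ is a positive multiple of $e^{-\zeta t}[\sin x-x\cos(x+2\alpha)]$. Thus $\dot h$ has the sign of
$$
\cos(x+\theta)-\cos\theta\cos(x+2\alpha)+x\sin(x+2\alpha+\theta).
$$
At $x_0$ this equals
$$
D=\sin(\alpha-2\theta)+\cos\theta\sin(\theta+\alpha)+x_0\cos(2\theta+\alpha).
$$

*Case $2\theta+\alpha\le\pi/2$.* We have $x_0\ge\pi/3>1$. Also
$$
\sin(\alpha-2\theta)+\cos(2\theta+\alpha)=(\cos2\theta-\sin2\theta)(\cos\alpha+\sin\alpha),
$$
$$
\cos\theta\sin(\theta+\alpha)\ge\tfrac12\sin2\theta\,(\cos\alpha+\sin\alpha).
$$
Hence $D\ge(\cos2\theta-\frac12\sin2\theta)(\cos\alpha+\sin\alpha)$. This is positive because $\tan2\theta\le\sqrt3<2$.

*Case $\epsilon:=2\theta+\alpha-\pi/2>0$.* Here $\epsilon\le4\theta-\pi/2\le\theta$. It follows that
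$$
\sin(\theta+\alpha)=\cos(\theta-\epsilon)\ge\cos\theta,\qquad 0\le2\theta-\alpha\le\frac\pi6-\epsilon,\qquad x_0=3\theta-\epsilon\le\frac\pi2-\epsilon .
$$
Therefore
$$
D\ge\frac34-\Big(\frac\pi6-\epsilon\Big)-\Big(\frac\pi2-\epsilon\Big)\epsilon\ \ge\ \frac34-\frac\pi6-\frac14\Big(\frac\pi2-1\Big)^2>0 .\qquad∎
$$

## Appendix D. Proof of Proposition 6

Take the machines $z_{1,2}=\frac12(z\pm\epsilon f)$, where
$$
z(s)=s+\delta+\frac1{s+\delta},\qquad f(s)=1-\frac c{s+\delta},
$$
and join them by a line of weight $35/4$. For $\delta>0$ and sufficiently small $\epsilon$, all parameters are positive, $\tau=1/\delta$, and $\zeta<\delta$.

Since $Z$ is symmetric, $\bar w^{(1)}$ and $\bar w^{(2)}$ are the bus responses to $u_0=(\frac12,\frac12)$. Writing them as $P\pm Q$, we obtain
$$
zP+\epsilon fQ=1/s,\qquad(z+35/s)Q+\epsilon fP=0 .
$$
Let $D$ and $E$ be the impulse responses of
$$
\frac{fy}{sz+35}\qquad\text{and}\qquad\frac{f^2y^2}{sz+35}.
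$$
For fixed $\delta>0$, the functions $f$, $y$ and $s/(sz+35)$ are stable and proper. A Neumann series therefore gives, uniformly in time,
$$
\bar w^{(1,2)}=w_*\mp\epsilon D+\epsilon^2E+O(\epsilon^3).
$$

For small $\delta>0$, $|w_*|$ has a unique, nondegenerate global maximum at $T$, and a smaller limit at infinity. If $D(T)=0$, both Nadirs consequently equal
$$
N_*+\epsilon^2S+o(\epsilon^2),\qquad S=E(T)+\frac{\dot D(T)^2}{2|\ddot w_*(T)|}.
$$

It remains to choose $c$ and $\delta$ with $D(T)=0$ and $S<0$. At $\delta=0$ we have $w_*=\sin t$, $T=\pi/2$ and
$$
D(t)=\tfrac1{35}\Big[\cos t-\cos6t-c\big(\sin t-\tfrac16\sin6t\big)\Big].
$$
Thus $D(T)=(1-c)/35$. At $c=1$ we get $\dot D(T)=-2/35$. Inverting $E(s)=(s-1)^2/[(s^2+1)^2(s^2+36)]$ gives
$$
E(T)=\frac{1-\pi/2}{35}+\frac2{35^2},\qquad\text{so}\qquad S=\frac{1-\pi/2}{35}+\frac4{35^2}<0 .
$$

All these quantities are continuous in $(c,\delta)$, and $D(T)$ is affine in $c$ with nonzero slope. For small $\delta>0$ we can therefore choose $c$ near $1$ with $D(T)=0$ and $S<0$. A sufficiently small $\epsilon>0$ then gives $N_{\rm sys}<N_*$. ∎
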